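# Universal Compression of Power-Law Sources with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent symbols from an alphabet of size $k>n$, a Zipf envelope of order $\alpha>1$ lowers the expected redundancy of $n$ symbols to order $n^{1/\alpha}\log k$. We determine how much of this gain survives dependence. We consider stationary Markov sources of fixed order $r\ge1$ that obey finitely many Zipf envelopes, with orders above 1 and constants at least 1. Each envelope constrains a group of positions among $r+1$ consecutive ones, possibly conditioned on another such group, and at least one is unconditional. For $n\le k\le n^{O(1)}$ the expected redundancy is $n^{A/(1+A)+o(1)}$, where $A$ is the value of an optimization over entropy functions. If all envelopes are unconditional, $A$ is a fractional covering number, and we find the redundancy up to constant factors for every $k\ge n$. With conditional envelopes, and with $r$ part of the input, it is undecidable whether the exponent equals a given rational. The worst-case redundancy is $n\log k-O(n)$ for every $k>n$.

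**Keywords:** Zipf, Universal compression, Markov sources, Fractional covers, Entropy region

## 1 Introduction

### 1.1 Definitions

A code for strings of length $n$ over $[k]=\{1,\dots,k\}$ is a distribution $q$, and it gives $x^n$ the length $\log\frac1{q(x^n)}$. When the source is only known to lie in a class $\mathcal P$, the unavoidable excess length is measured by the *expected* and *worst-case redundancies*
$$
\bar R(\mathcal P^n)=\inf_q\sup_{p\in\mathcal P}\mathbb E_p\log\frac{p(X^n)}{q(X^n)},\qquad
\hat R(\mathcal P^n)=\inf_q\sup_{p\in\mathcal P}\max_{x^n}\log\frac{p(x^n)}{q(x^n)}.
$$
The first is also the minimax excess log loss of sequential prediction, summed over $n$ steps.

### 1.2 Previous results

For i.i.d. sources with $p_i\le ci^{-\alpha}$, the redundancy has order $n^{1/\alpha}$ [2, 3]. Falahatgar, Jafarpour, Orlitsky, Pichapati and Suresh [1] placed the envelope on the *sorted* probabilities, as Zipf's law does. By counting distinct symbols they obtained
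$$
\bar R=\Theta(n^{1/\alpha}\log k)\qquad(k>n).
$$
Feder, Fogel, Shoshani and Urbanke [4] recently gave the leading constant for relabelings of a Zipf distribution over polynomially large alphabets.

Unrestricted Markov sources need far more data. Tatwawadi, Jiao and Weissman [5] and Han, Jana and Wu [6] give tight redundancy and prediction bounds when $n$ is at least a multiple of the number of parameters, about $k^{r+1}$. The preprint [7] bounds the excess risk of transformer pretraining on Markov sources whose single-token frequencies follow a Zipf law. That single constraint is the simplest case of our model. Our subject is how laws on groups of symbols, and conditional laws, combine. We know of no earlier redundancy bounds for these.

Our counting tools come from database theory. The size of a relation with bounded projections is governed by fractional covers [8, 9]. With bounded degrees it is governed by entropy functions [10, 11], which are converted back into sets as in [12]. We show that the same quantities govern redundancy. This requires stationary sources that obey every law at every shift, and a code that avoids paying a logarithm for each distinct pattern.

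### 1.3 Distribution model

The motivating example in [1] is English, whose words are dependent. For dependent symbols there are many rank–frequency statistics. One can rank single words, adjacent pairs, or pairs with a gap. One can also record how many guesses a word takes when its predecessors are known, as Shannon did for letters [13]. We allow a power-law envelope on any finite set of such statistics and ask what the envelopes jointly imply for compression.

Section 2 defines the classes and Section 3 summarizes the results. Section 4 treats worst-case redundancy. Section 5 gives general upper and lower bounds on expected redundancy. Sections 6 and 7 apply them to unconditional and conditional laws.

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural. Sources are stationary and indexed by $\mathbb Z$, and $X_B=(X_t)_{t\in B}$. We fix $r\ge1$ and put $W=\{0,\dots,r\}$. A *window* is a block of $r+1$ consecutive symbols. The number of times a window $y$ occurs in $x^n$ is $\mu_y$.

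For each value of $X_C$, sort the values of $X_S$ by decreasing conditional probability, breaking ties in a fixed way. The position of the actual value is $\operatorname{rk}(X_S|X_C)$. The probability that it equals $i$ is nonincreasing in $i$.

A function $h$ on the subsets of a finite set is *almost entropic* if it is a limit of functions $B\mapsto H(Y_B)$, with $Y$ a finite-valued random vector. These functions form a closed convex cone [14]. A function on the finite subsets of $\mathbb Z$ is almost entropic if its restriction to each finite ground set is. We write $h(S|C)=h(S\cup C)-h(C)$.

A *phrase source* is the stationary concatenation of i.i.d. strings of bounded length, called phrases. A kind of phrase that has probability $\rho$ starts at a given time with probability $\rho$ divided by the mean phrase length.

### 2.2 Problem statement

A *law* consists of disjoint sets $S,C\subseteq W$ with $S\ne\emptyset$, an order $\alpha>1$, and a constant $c\ge1$. A source obeys it if
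$$
\Pr[\operatorname{rk}(X_S|X_C)=i]\le c\,i^{-\alpha}\qquad\text{for all }i\ge1 .
$$
The law is *unconditional* if $C=\emptyset$, and its *cost* is $a=1/(\alpha-1)$. Note that $a/(1+a)=1/\alpha$. The envelope of [1] is the law with $S=\{0\}$ and $C=\emptyset$.

We fix a finite set of laws, at least one of them unconditional. Let $\mathcal P$ be the class of stationary order-$r$ Markov sources on $[k]$ that obey them all. No mixing is assumed. Asymptotics are as $n\to\infty$, and implied constants may depend on $r$ and the laws, but not on $n$ or $k$.

Call an almost entropic function $h$ on $\mathbb Z$ *feasible* if
$$
h(S+\tau\,|\,C+\tau)\le a\qquad\text{for every law and every }\tau\in\mathbb Z ,
$$
and define
$$
A=\sup\{h(W):h\text{ feasible}\},\qquad \theta=\frac{A}{1+A}.\tag{1}
$$
If $a_0$ is the cost of an unconditional law, then every feasible $h$ has $h(B)\le|B|a_0$. A function supported on one position shows that $A>0$. Hence $0<\theta<1$.

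## 3 Results

In the worst case the laws are of almost no use. For $k>n$, Theorem 2 gives
$$
\hat R(\mathcal P^n)=n\log k-O(n).
$$
On average they always help. For $n\le k\le n^{O(1)}$, Theorem 7 gives
$$
\bar R(\mathcal P^n)=n^{\theta+o(1)}.
$$

**Interpretation.** Within an event of probability $1/M$, a law of cost $a$ leaves room for about $M^a$ equally likely values. Together the laws leave room for about $M^A$ windows. A sample meets the event $n/M$ times, so it cannot learn these windows until $n/M$ reaches $M^A$. The two quantities balance at $n^\theta$.

When all laws are unconditional, $A$ is the value of a linear program, and Theorem 5 determines $\bar R$ up to constant factors for all $k\ge n$. For example, take $r=2$, $k=n$, and all orders equal to 2.

| Statistics obeying the law | $A$ | Order of $\bar R$ |
|---|---|---|
| single symbols | $3$ | $n^{3/4}$ |
| adjacent pairs | $2$ | $n^{2/3}$ |
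| pairs at distances 1 and 2 | $3/2$ | $n^{3/5}$ |
| triples | $1$ | $n^{1/2}\log n$ |

Only the last row has the rate of [1]. In general, for unconditional laws of largest order $\alpha$ and $k=n$, that rate survives if and only if one of the laws of order $\alpha$ is on the whole window (Corollary 6).

With conditional laws, (1) can still be explicit. Suppose that for $j=0,\dots,r$ the rank of a symbol given its $j$ predecessors obeys a law of order $\alpha_j$, with $\alpha_0\le\dots\le\alpha_r$. Then $A=\sum_j1/(\alpha_j-1)$ (Corollary 8).

In general, however, the optimization in (1) cannot be replaced by an exact algorithm. Theorem 9 reduces the recognition of almost entropic functions to the evaluation of $\theta$. By a theorem of Yashfe [17], it is therefore undecidable whether the redundancy exponent equals a given rational.

## 4 Worst-case redundancy

All our hard sources emit one symbol most of the time. The device of placing a hard chain behind such a state is used in [6]. The next lemma checks the laws for these sources, and is where $c\ge1$ is needed.

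**Lemma 1.** *Let $0$ be a symbol, and suppose $\Pr[X_W\ne0\cdots0]\le\delta$. Suppose each value of $X_C$ occurs with at most $\Delta$ values of $X_S$. If $2\delta\Delta^{\alpha-1}\le1$, the source obeys the law $(S,C,\alpha,c)$.*

*Proof.* Rank 1 satisfies the bound because $c\ge1$, and ranks above $\Delta$ have probability zero. Guessing that $X_S$ is all zeros fails with probability at most $\delta$. The most likely value does at least as well, so $\Pr[\operatorname{rk}\ge2]\le\delta$. By monotonicity, for $2\le i\le\Delta$,
$$
\Pr[\operatorname{rk}=i]\le\frac{\delta}{i-1}\le2\delta\Delta^{\alpha-1}i^{-\alpha}\le i^{-\alpha}.\qquad\blacksquare
$$

**Theorem 2.** *For $k>n$,*
$$
n\log k-n-O(\log n)\le\hat R(\mathcal P^n)\le n\log k .
$$

*Proof.* The uniform code gives the upper bound. For the lower bound we use Shtarkov's formula $\hat R=\log\sum_{x^n}\sup_pp(x^n)$ [18].

Let $x^n$ have distinct symbols, and let $0$ denote a symbol it omits. Take the phrase source whose phrase is $x^n$ with probability $\rho$ and $0$ otherwise. It is first-order Markov. Lemma 1 applies with $\delta=(r+1)n\rho$ and $\Delta=(n+1)^{r+1}$. Hence the source lies in $\mathcal P$ for some $\rho=n^{-O(1)}$ that does not depend on $x^n$. It gives $x^n$ probability at least $\rho/n$. The number of such strings is
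$$
k^n\prod_{i<n}(1-i/k)\ge k^n\,n!/n^n\ge(k/e)^n.\qquad\blacksquare
$$

## 5 Expected redundancy based on the number of distinct windows

### 5.1 Upper bound

As in [1], we describe the multiplicities first and then use the empirical distribution.

**Lemma 3.** *Suppose a header, encoded with a fixed code, determines the first $r$ symbols of $x^n$ and all multiplicities $\mu_y$. Then $\bar R(\mathcal P^n)$ is at most the supremum over $\mathcal P$ of its expected length. In particular, if $k\ge n>r$ and every source in $\mathcal P$ produces at most $d$ distinct windows in expectation, then $\bar R(\mathcal P^n)=O(d\log k)$.*

*Proof.* Let the header $z=z(x^n)$ have length $\log\frac1{Q(z)}$. Let $q_z$ emit the stated first $r$ symbols and then follow the empirical transition probabilities. The function $q(x^n)=Q(z)q_z(x^n)$ sums to at most 1. Empirical transition probabilities maximize the likelihood, so for every order-$r$ source,
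$$
p(x^n)\le\prod_{t>r}p(x_t|x_{t-r}^{t-1})\le q_z(x^n).
$$
Thus $\log\frac{p(x^n)}{q(x^n)}\le\log\frac1{Q(z)}$. For the last claim, the header gives the first $r$ symbols and the number of distinct windows, and then lists each with its multiplicity. $\blacksquare$

### 5.2 Lower bound

Let $\mathcal T$ be a set of strings indexed by an interval $V$. Define $\deg_{\mathcal T}(S|C)$ as the largest number of distinct restrictions to $S\cap V$ among strings of $\mathcal T$ that agree on $C\cap V$. The next lemma turns a set with small degrees into a hard family of sources.

**Lemma 4.** *Fix a finite interval $V\supseteq W$ and $\beta\ge1$. Let $M\ge1$, and let $K\ge n/M$ and $v\ge2$ be integers with $|V|Kv+r+1\le k$. Let $\mathcal T$ consist of $Kv$ strings indexed by $V$, over any alphabet, with distinct restrictions to $W$. Suppose every $K$-element subset $\mathcal T'\subseteq\mathcal T$ satisfies*
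$$
\deg_{\mathcal T'}(S+\tau\,|\,C+\tau)\le\beta M^a\qquad\text{for every law and every }\tau\in\mathbb Z .
$$
*Then for $n\ge2|V|$,*
$$
\bar R(\mathcal P^n)=\Omega\Big(\frac nM\log v\Big),
$$
*where the constant may also depend on $V$ and $\beta$.*

*Proof.* **The sources.** Tag each symbol of each string with its position in $V$, and add new symbols $0,\#_1,\dots,\#_r$. All of these fit in $[k]$. Identify $\mathcal T$ with $[K]\times[v]$, and call the first coordinate the *key*.

For a table $f:[K]\to[v]$, let $\nu_f$ be uniform on $\mathcal T_f=\{(\kappa,f(\kappa)):\kappa\in[K]\}$. Generate a random *body*, indexed by $V$, as follows. Draw its first $r+1$ symbols as under $\nu_f$. Draw each later symbol from its $\nu_f$-conditional distribution given the preceding $r$. By induction, any $r+1$ consecutive positions of the body have the same distribution as under $\nu_f$. In particular, its restriction to $W$ reveals a uniform key $\kappa$ and the value $f(\kappa)$.

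Put $\rho=\epsilon/M$, where $\epsilon\le1/2$ is a small constant. The source $p_f$ has the phrase $0$ with probability $1-\rho$. With probability $\rho$ its phrase is a body followed by $\#_1\cdots\#_r$. The last symbol emitted identifies the current position in the phrase, so $p_f$ is Markov of order $r$.

**The laws.** A window is not all zeros with probability at most $\delta=(r+1)(|V|+r)\rho$. Because of the markers $\#_j$, a window meets at most one body.

Define the *layout* of a window by replacing each body symbol with its position tag. There are at most $(|V|+r+1)^{r+1}$ layouts. For a given layout, the body symbols in the window form a restriction of a string of $\mathcal T_f$, at a fixed shift. Hence each value of $X_C$ occurs with at most
$$
\Delta=(|V|+r+1)^{r+1}\beta M^a
$$
values of $X_S$. Since $a(\alpha-1)=1$, we have $\delta\Delta^{\alpha-1}=O(\epsilon)$. For small $\epsilon$, Lemma 1 shows that $p_f\in\mathcal P$ for every $f$.

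**The information.** Let $Z$ count the bodies lying wholly within $X^n$. Then
$$
\mathbb EZ\ge\frac{(n-|V|+1)\rho}{|V|+r}=\Omega(n/M).
$$
After any body, at most $n$ further phrases start within $X^n$, and these are drawn independently. Thus $\mathbb E\binom Z2\le n\rho\,\mathbb EZ$.

Given the positions of the bodies, their keys are independent and uniform. The number $D$ of distinct keys among the $Z$ bodies is at least $Z$ minus the number of pairs with equal keys. Therefore
$$
\mathbb ED\ge\mathbb EZ\,(1-n\rho/K)\ge\tfrac12\mathbb EZ .
$$
Now choose $f$ uniformly. The sample determines $f$ on $D$ keys, so $H(f|X^n)\le(K-\mathbb ED)\log v$. Expected redundancy is at least the mutual information under any prior, and so
$$
\bar R(\mathcal P^n)\ge I(f;X^n)\ge\mathbb ED\log v.\qquad\blacksquare
$$

## 6 Expected redundancy of unconditional power laws

In this section all laws are unconditional, and $\alpha_*$ is their largest order. An *edge* is a nonempty $T\subseteq W$ contained in a translate of the set $S$ of some law. Let $a_T$ be the least cost of such a law, and $\alpha_T$ its order.

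A *fractional cover* is a vector $\gamma\ge0$ with $\sum_{T\ni t}\gamma_T\ge1$ for all $t\in W$. We claim that
$$
A=\min_{\gamma}\sum_T\gamma_Ta_T=\max\Big\{\sum_{t\in W}w_t:\ w\ge0,\ \sum_{t\in T}w_t\le a_T\text{ for all edges }T\Big\}.\tag{2}
$$
The two programs are dual. Shearer's inequality gives $h(W)\le\sum_T\gamma_Th(T)\le\sum_T\gamma_Ta_T$ for feasible $h$. Conversely, for admissible $w$ the function $h(B)=\sum_{t\in B\cap W}w_t$ is feasible. This proves (2).

Let $A'\ge A$ be the value of (2) when only edges with $a_T<A$ are kept. If there are none, put $A'=\infty$.

**Theorem 5.** *If all laws are unconditional and $k\ge n$, then*
$$
\bar R(\mathcal P^n)=
\begin{cases}
\Theta\big(n^{1/\alpha_*}\log k+n^{\theta}\big)&\text{if }A'=A,\\[2pt]
\Theta\big(n^{1/\alpha_*}\log k+n^{\theta}\log n\big)&\text{if }A'>A.
\end{cases}
$$

### 6.1 Upper bound

Put $M=n^{1/(1+A)}$, so that $M^A=n/M=n^\theta$. Choose an optimal cover $\gamma$. By complementary slackness, every edge in its support has $a_T\le A$. If $A'=A$, choose it so that all these edges have $a_T<A$.

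For an edge $T$, take the translated law that defines $a_T$. Give each value of $X_T$ the least rank of any of its extensions to that translate. This defines an injection $\sigma_T$ into the positive integers, depending on the source. For every nondecreasing $u\ge0$,
$$
\mathbb E\,u(\sigma_T(X_T))=O\Big(\sum_ii^{-\alpha_T}u(i)\Big).\tag{3}
$$
Let $u$ be the indicator of $i>n^{1/\alpha_T}$. Then (3) shows that the windows of $X^n$ have $O(n^{1/\alpha_T})$ distinct restrictions to $T$ in expectation. In the same way, $X^n$ has $O(n^{1/\alpha_*})$ distinct symbols in expectation.

The header has three parts.

1. It lists the distinct symbols, at expected cost $O(n^{1/\alpha_*}\log k)$. After this any symbol costs at most $\log n$, and it states the first $r$ symbols.
2. For each $T$ with $\gamma_T>0$, it lists the distinct restrictions of the windows to $T$, by decreasing frequency. The expected cost is $O(n^{1/\alpha_T}\log n)$. This is $O(n^\theta)$ if $A'=A$, and $O(n^\theta\log n)$ in any case.
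3. It gives the multiplicities, using the code below.

Let $\mathcal Y$ be the set of $y\in[k]^W$ whose restrictions all appear in the lists of part 2. Let $i_T(y)$ be the position of $y_T$ in its list. Define
$$
m_T=M^{a_T},\qquad u_T(i)=\log\big(1+(i/m_T)^{\alpha_T}\big),\qquad U(y)=\sum_T\gamma_Tu_T(i_T(y)).
$$
Encode each $\mu_y$, for $y\in\mathcal Y$, with the geometric distribution $(1-e^{-U(y)})e^{-\mu U(y)}$. The length is
$$
\sum_{l\ge1}\frac1l\sum_{y\in\mathcal Y}e^{-lU(y)}+\sum_{y\in\mathcal Y}\mu_yU(y).\tag{4}
$$

For the first term we use Friedgut's inequality [9]. It states that for a fractional cover $\gamma$ and functions $F_T\ge0$,
$$
\sum_{y\in[k]^W}\prod_TF_T(y_T)^{\gamma_T}\le\prod_T\Big(\sum_{z\in[k]^T}F_T(z)\Big)^{\gamma_T},
$$
with products over the support of $\gamma$. Take $F_T=e^{-lu_T(i)}$ on the $i$th entry of the list for $T$, and $F_T=0$ off the list. By Bernoulli's inequality,
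$$
\sum_{i\ge1}e^{-lu_T(i)}\le\int_0^\infty\frac{dx}{1+l(x/m_T)^{\alpha_T}}=O\big(m_T\,l^{-1/\alpha_T}\big).
$$
Since $\sum_T\gamma_T\ge1$ and $\prod_Tm_T^{\gamma_T}=M^A$, the first term of (4) is
$$
O\Big(M^A\sum_{l\ge1}l^{-1-1/\alpha_*}\Big)=O(n^\theta).
$$

For the second term, listing by frequency minimizes $\sum_y\mu_yu_T(i_T(y))$ among all injective numberings of the restrictions. We may therefore replace $i_T$ by $\sigma_T$ and apply (3). The function $x^{-\alpha_T}u_T(x)$ is decreasing, so
$$
\sum_{i\ge1}i^{-\alpha_T}u_T(i)\le m_T^{1-\alpha_T}\int_0^\infty x^{-\alpha_T}\log(1+x^{\alpha_T})\,dx=O(1/M).
$$
The second term thus has expectation $O(n/M)=O(n^\theta)$. Lemma 3 gives the upper bounds in Theorem 5.

### 6.2 Lower bound

We apply Lemma 4 twice, with $V=W$.

**The dictionary term.** Let $a_*=1/(\alpha_*-1)$, the least cost. Take
$$
M=n^{1/(1+a_*)},\qquad K=\lceil M^{a_*}\rceil,\qquad v=\Big\lfloor\frac{k}{2(r+1)K}\Big\rfloor,
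$$
and let $\mathcal T$ be any $Kv$ distinct strings. A $K$-element set has all degrees at most $K\le2M^{a_*}$, so the lemma applies. Since $K\le2k^{1/\alpha_*}$, we have $\log v=\Omega(\log k)$. The resulting bound is $\Omega(n^{1/\alpha_*}\log k)$.

**The window term.** Take
$$
M=n^{1/(1+A)},\qquad K=\lceil M^A\rceil,\qquad\eta=\min(A'-A,\tfrac12),\qquad v=\lfloor2M^\eta\rfloor .
$$
By the definition of $A'$, there are weights $w_t\ge0$ of total $A+\eta$ that satisfy the constraints of all edges with $a_T<A$. The product set $\prod_{t\in W}[\lceil2M^{w_t}\rceil]$ has at least $4M^{A+\eta}\ge Kv$ elements. Let $\mathcal T$ consist of $Kv$ of them, and note that $Kv=o(n)$.

For a law of cost $a\ge A$, the degrees of a $K$-element subset are at most $K\le2M^a$. For a law of cost $a<A$, each nonempty $T=(S+\tau)\cap W$ is an edge with $a_T\le a<A$. Its degree is therefore at most $\prod_{t\in T}3M^{w_t}\le3^{r+1}M^a$.

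Lemma 4 gives $\Omega(n^\theta\log v)$. Here $v=2$ if $A'=A$, and $\log v=\Theta(\log n)$ otherwise. This completes the proof of Theorem 5. $\blacksquare$

For a single law on $j$ consecutive symbols, (2) gives $A=\lceil(r+1)/j\rceil a$. To see this, cover $W$ by intervals, and put weight $a$ on the multiples of $j$. For laws of equal cost $a$ on all pairs in $W$, uniform $\gamma$ and uniform $w$ give $A=(r+1)a/2$. These formulas yield the table in Section 3.

**Corollary 6.** *Suppose all laws are unconditional and $k=n$. Then $\bar R(\mathcal P^n)=O(n^{1/\alpha_*}\log n)$ if and only if some law has $S=W$ and order $\alpha_*$. Otherwise $\theta>1/\alpha_*$.*

*Proof.* If there is such a law, then $A\le a_*$ and Theorem 5 applies. If not, $W$ either is not an edge or has $a_W>a_*$. The constant weights $w_t=a_*/(r+1)+\epsilon$ are then admissible for small $\epsilon>0$, so $A>a_*$. $\blacksquare$

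## 7 Expected redundancy of conditional power laws

### 7.1 The exponent

Let $W_L=\{-L,\dots,r+L\}$. Define $A_L$ as in (1), but using functions on $W_L$ and only the translated laws that fit inside $W_L$. Then $A_L$ is nonincreasing in $L$, and $A_L\ge A$.

Take nearly optimal functions for $L=r,r+1,\dots$. On each fixed set $B$ their values are eventually at most $|B|a_0$. A diagonal subsequence therefore converges to a feasible function on $\mathbb Z$. Hence $A_L\to A$, and the supremum in (1) is attained.

**Theorem 7.** *For any finite set of laws as in Section 2.2, and $n\le k\le n^{O(1)}$,*
$$
\bar R(\mathcal P^n)=n^{\theta+o(1)}.
$$

*Proof.* **Upper bound.** Fix $L\ge r$ and a source in $\mathcal P$, and put $M=n^{1/(1+A_L)}$. Call a string indexed by $W_L$ *common* if, for every translated law inside $W_L$, its conditional rank is at most $M^a$. Each law gives $\Pr[\operatorname{rk}>M^a]=O(1/M)$. So $X_{W_L}$ fails to be common with probability $O_L(1/M)$.

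Let $\mathcal G$ be the set of restrictions of common strings to $W$. Choose one common extension of each element of $\mathcal G$, and let $Y$ be uniform on these extensions. Then
$$
H(Y_W)=\log|\mathcal G|,\qquad H(Y_{S+\tau}|Y_{C+\tau})\le a\log M
$$
for every translated law inside $W_L$. Dividing by $\log M$ shows that $|\mathcal G|\le M^{A_L}$.

The expected number of distinct windows is therefore at most
$$
M^{A_L}+O_L(n/M)=O_L\big(n^{A_L/(1+A_L)}\big).
$$
Apply Lemma 3 and let $L\to\infty$.

**Lower bound.** Let $h$ attain (1), and fix $0<\epsilon<A/2$. We must first confine $h$ to a finite interval. Cutting it off at one place could violate a conditional law, because the cut may remove the context. We therefore average over many cuts:
$$
h'(B)=\frac1L\sum_{l=0}^{L-1}h(B\cap W_l).
$$
This function is almost entropic, depends only on $B\cap W_L$, and has $h'(W)=A$.

Consider a translated law. Its positions lie in an interval of $r+1$ integers. For all but at most $r$ values of $l$, they lie entirely inside or entirely outside $W_l$. Such an $l$ contributes at most $a$ to the sum defining $h'(S+\tau|C+\tau)$. Each remaining $l$ contributes at most $(r+1)a_0$. Thus
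$$
h'(S+\tau\,|\,C+\tau)\le a+\frac{r(r+1)a_0}{L}.
$$

Take $L$ large, put $V=W_L$, and approximate $h'$. We obtain a finite-valued vector $Y$ indexed by $V$, with rational probabilities, such that for all laws and all $\tau$,
$$
H(Y_W)\ge A-\epsilon,\qquad H\big(Y_{(S+\tau)\cap V}\,\big|\,Y_{(C+\tau)\cap V}\big)\le(1+\epsilon)a .
$$

Put $A_\epsilon=(A-2\epsilon)/(1+\epsilon)$ and $M=n^{1/(1+A_\epsilon)}$. Fix a common denominator of the probabilities of $Y$. Let $N$ be its largest multiple with $N\le(\log M)/(1+\epsilon)$.

Consider all arrays of $N$ outcomes of $Y$ whose empirical distribution is exactly that of $Y$. View each array as a string indexed by $V$, whose $t$th symbol is the $N$-tuple of $t$th coordinates. The standard bounds on type classes [19, Chapter 2] give two facts.

- For each translated law, the degree of this set is at most $e^{N(1+\epsilon)a}\le M^a$.
- The set has at least $e^{N(A-\epsilon)}/N^{O(1)}$ distinct restrictions to $W$. For large $n$ this exceeds $4M^{A_\epsilon}$.

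Put $K=\lceil M^{A_\epsilon}\rceil=o(n)$, and choose $2K$ of these strings with distinct restrictions to $W$. Lemma 4 with $v=2$ gives $\bar R(\mathcal P^n)=\Omega_\epsilon\big(n^{A_\epsilon/(1+A_\epsilon)}\big)$. Let $\epsilon\to0$. $\blacksquare$

**Corollary 8.** *Let the laws be $S=\{j\}$, $C=\{0,\dots,j-1\}$ for $j=0,\dots,r$, with costs $a_0\ge\dots\ge a_r$. Then $A=a_0+\dots+a_r$.*

*Proof.* The chain rule gives the upper bound. Let $h_s(B)$ be the number of residues modulo $s$ that occur in $B$. Up to scale, this is the entropy function of a periodic process with $s$ independent symbols. Put $a_{r+1}=0$ and $h=\sum_{s=1}^{r+1}(a_{s-1}-a_s)h_s$. This function is shift invariant and meets every law with equality. $\blacksquare$

### 7.2 Undecidability

A *polymatroid* on $[d]$ is a monotone submodular set function that vanishes on $\emptyset$. Every almost entropic function is a polymatroid. We use two known results.

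- **Matúš and Csirmaz [16].** If $g$ is almost entropic on $[d]$, so is its *tight part* $I\mapsto g(I)-\sum_{i\in I}\big(g([d])-g([d]\setminus\{i\})\big)$.
- **Yashfe [17].** No algorithm decides whether a given integer-valued function on the subsets of $[d]$ is almost entropic, where $d$ is part of the input.

**Theorem 9.** *From an integer polymatroid $g$ on $[d]$, $d\ge2$, one can compute an order $r$, a finite set of laws with rational orders and $c=1$, and a rational $\theta_g$, such that $\theta\le\theta_g$, with equality if and only if $g$ is almost entropic.*

*Consequently, no algorithm decides, from $r$, the laws and a rational number, whether that number equals $\lim_n\log\bar R(\mathcal P^n)/\log n$ for $k=n$.*

*Proof.* Put $b_i=2^{i-1}-1$ for $i\in[d]$, and $r=b_d$. The differences $b_i-b_j$ with $i\ne j$ are all distinct. Place a copy of $g$ at every shift by defining
$$
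G(B)=|B|+\sum_{\tau\in\mathbb Z}g(\{i:b_i+\tau\in B\}).
$$
The sum has finitely many nonzero terms. The function $G$ is shift invariant and strictly increasing.

For each nonempty $B\subseteq W$, impose an unconditional law on $B$ of cost $G(B)$. For each nonempty $B\subsetneq W$, impose a law on $W\setminus B$ given $B$, of cost $G(W)-G(B)$. All costs are positive integers, and $A\le G(W)$. Put $\theta_g=G(W)/(1+G(W))$.

If $g$ is almost entropic, then so is $G$. It is then feasible, and $A=G(W)$.

Conversely, suppose $A=G(W)$, and let $h$ attain (1). For $B\subseteq W$, the two kinds of laws give
$$
G(B)\ge h(B)=h(W)-h(W\setminus B\,|\,B)\ge G(B).
$$
So $G$ is almost entropic on $W$. Because the differences are distinct, each copy of $g$ with $\tau\ne0$ meets $\{b_1,\dots,b_d\}$ in at most one point. Hence
$$
G(\{b_i:i\in I\})=g(I)+\sum_{i\in I}\Big(1+\sum_{j\ne i}g(\{j\})\Big).
$$
This almost entropic function differs from $g$ by an additive set function, so it has the same tight part as $g$. By [16], that tight part is almost entropic. Since $g$ is its tight part plus a nonnegative additive function, $g$ is almost entropic too.

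Whether an integer function is a polymatroid can be checked directly, and the case $d=1$ is trivial. The last statement therefore follows from Theorem 7 and [17]. $\blacksquare$

The reduction also has a consequence that does not rely on [17]. The function $G$ is always a polymatroid that satisfies the constraints of the laws. Take an integer polymatroid $g$ on four elements that violates the Zhang–Yeung inequality [15]. Then, already for $r=7$, the redundancy exponent is strictly smaller than the best bound that Shannon's inequalities give for (1). The analogous gap for sizes of database joins is shown in [11].
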